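# Learning with Relaxed Supervision under a Constant Inference Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

When the observed output is a complicated function of a latent variable, inference can be made tractable by splitting the supervision into $k$ constraints and penalizing violations softly. Steinhardt and Liang (2015) bounded the resulting error in terms of the best unrelaxed log-loss $L^*$. If inference must take at most $\tau$ expected samples for every model, their bound is no better than $kL^*/\log\tau$, and their consistency theorem does not apply. We remove the dependence on $k$. By combining $O(\epsilon^{-2}\log k)$ fits of their relaxed objective, each with budget $\tau=50$, we obtain error at most $L^*/\log4+\epsilon$. No predictor can guarantee a smaller constant, even with exact inference. We also bound the clipped log-loss with leading constant one, which gives consistency uniformly in $k$. Finally, we determine the exact minimax accuracy obtainable from relaxed fits at every budget. It stays bounded away from zero as $k$ grows precisely when $L^*$ is below an explicit threshold $\Lambda(\tau)=\log\log\tau+1+o(1)$.

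## 1 Introduction

This paper studies how much accuracy must be given up to make indirect supervision tractable. Suppose a model maps a description $x$ (say, "*remove repeated entries*") to a program $z$, and we observe only the outputs $y$ of the intended program on $k$ tests. An untrained model almost never passes every test, so conditioning on $y$ is infeasible. It does pass some tests, which suggests giving partial credit.

Steinhardt and Liang [1] formalized this by charging a penalty $\beta_j$ for violating constraint $j$. They proved that the relaxed optimum has error at most $L^*/(1-e^{-\beta_{\min}})$, and that optimizing the model and the penalties jointly is consistent. They also gave constraints on $\beta$ that keep rejection sampling within a budget $\tau$.

These guarantees conflict. A budget that holds for every model forces $\beta_{\min}\le(\log\tau)/k$, while the consistent optimum exhibited in [1] has $\beta=\infty$. In Section 5 we give a well-specified problem with $L^*\to0$ on which the constrained joint optimum is always wrong, even with a polynomial budget.

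We resolve the conflict while keeping the same relaxed loss. Each example gets its own penalties, which move toward the constraints that earlier models violated. We average the fitted models and score each candidate output under the relaxation least favorable to it. These scores behave almost like probabilities, however large $k$ is, and so can be turned into predictions.

Section 2 defines the scores and bounds their total mass. Section 3 states the error bound, its consequences for consistency and sample size, and matching lower bounds. Section 4 gives the algorithm, and Section 5 works through two examples. Proofs are in the appendices.

## 2 Framework

We use the setting of [1, Section 3]. Pairs $(x,y)$ are drawn from $p^*$. A model $p_\theta(z\mid x)$, $\theta\in\Theta$, and a known map $y=f(z)$ induce $p_\theta(y\mid x)$. The family is arbitrary unless stated otherwise.

We are given $k\ge2$ projections $\pi_j:\mathcal Y\to\mathcal Y_j$, with $2\le|\mathcal Y_j|<\infty$, which together determine $y$. We identify each output with a *string* in $\overline{\mathcal Y}=\prod_j\mathcal Y_j$. Predictors are conditional distributions on $\overline{\mathcal Y}$, and logarithms are natural.

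**Relaxed loss.** For a distribution $Q$ on strings and penalties $\beta\ge0$, let

$$a_\beta(Q,y)=\mathbb E_{o\sim Q}\exp\Big(-\sum_j\beta_j[o_j\ne y_j]\Big),\qquad \ell(\theta,\beta;x,y)=-\log a_\beta(p_\theta(\cdot\mid x),y).\tag{1}$$

Here $a_\beta$ is the acceptance rate of the rejection sampler of [1]. Their objective is $L(\theta,\beta)=\mathbb E_{p^*}[\ell]+A(\beta)$, where the normalizer $A(\beta)$ does not depend on $\theta$.

Fix a budget $\tau>1$ and write $b=\log\tau$. Their two tractability constraints are

$$\sum_j\beta_j\le b\quad(\mathcal C_0),\qquad\qquad\mathbb E_{p^*}[e^{\ell}]\le\tau\quad(\mathcal C_1).$$

They optimize over convex inner approximations of $(\mathcal C_1)$. Our algorithm uses only the stricter $(\mathcal C_0)$, which gives acceptance rate at least $1/\tau$ for every model and example.

**Definition 2.1.** Let $w(x,y)\ge0$ be bounded weights, and let $\beta(x,y)\ge0$ satisfy $(\mathcal C_0)$ for every $(x,y)$. A *relaxed fit* with tolerance $\xi$ returns any $\theta$ that minimizes $\mathbb E_{p^*}[w(x,y)\,\ell(\theta,\beta(x,y);x,y)]$ to within $\xi$.

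Like the loss bound of [1], our results assume that the relaxed objective can be minimized.

**Plausibility.** Let $g(t)=(\tau^{-t}-\tau^{-1})/(1-\tau^{-1})$. This function is convex and decreases from $1$ to $0$ on $[0,1]$.

**Definition 2.2.** The *plausibility* of a string $y$ under $Q$ is

$$u_Q(y)=\min_\mu\ \mathbb E_{o\sim Q}\,g\Big(\sum_j\mu_j[o_j\ne y_j]\Big)=\frac{\min_{\beta\ge0:\,\sum_j\beta_j=b}a_\beta(Q,y)-\tau^{-1}}{1-\tau^{-1}},\tag{2}$$

where $\mu$ ranges over probability vectors on the projections.

We have $Q(y)\le u_Q(y)\le1$, and the first gap can be large. If $Q$ corrupts one uniformly random coordinate of $y$, then $Q(y)=0$, while $u_Q(y)\ge g(1/k)$ by Jensen's inequality.

We will sometimes give credit for small groups of constraints. The *$r$-bundled decomposition* has one projection $y\mapsto(y_j)_{j\in J}$ for each nonempty $J$ with $|J|\le r$, so at most $k^r$ in total. Definitions (1) and (2) carry over, with the same strings $\overline{\mathcal Y}$. Bundles are used only where we say so.

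**Normalization.** Plausibilities need not sum to one, but on small sets their sum cannot be much larger.

**Proposition 2.3.** *For every $Q$ and every set $S$ of $M\ge2$ strings,*

$$\sum_{y\in S}u_Q(y)\ \le\ \sigma_M\stackrel{\rm def}{=}\sum_{i=0}^{M-1}g\Big(\frac i{M-1}\Big)\ \le\ \frac1{1-\tau^{-1/(M-1)}}.\tag{3}$$

*For the $r$-bundled decomposition with $r\ge M-1$, the sum is at most $1$.*

The proof lets each pair of strings compete on a coordinate where they differ. Every sample from $Q$ contradicts at least one member of each pair, and the worst case is a transitive tournament.

## 3 Analysis

We address four questions:

1. **Effect on loss:** What error is attainable under $(\mathcal C_0)$?
2. **Consistency:** Can the true distribution be recovered with a budget independent of $k$?
3. **Amount of data:** How many examples are needed?
4. **Optimality:** Could another use of relaxed fits do better?

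**Notation.** Let $L^*=\inf_\theta\mathbb E_{p^*}[-\log p_\theta(y\mid x)]$. The *accuracy* of a predictor $\hat p$ is $\mathbb E_{p^*}[\hat p(y\mid x)]$, and its *error* is one minus its accuracy.

**Effect on loss.** Proposition 3.1 of [1] bounds the error by $L^*/(1-e^{-\beta_{\min}})$. Under $(\mathcal C_0)$ this quantity is at least $kL^*/\log\tau$. Our main result removes the factor $k$.

**Theorem 3.1.** *Let $\epsilon\in(0,1)$. For every model family, decomposition and data distribution, $O(\epsilon^{-2}\log k)$ relaxed fits with tolerance $\Omega(\epsilon)$ suffice to construct either of the following predictors.*

*(a) If $\tau\ge50$, a predictor with*

$$\mathbb E_{p^*}[1-\hat p(y\mid x)]\le\frac{L^*}{\log4}+\epsilon.\tag{4}$$

*(b) For any $\tau>1$ and integer $M\ge2$, a predictor with*

$$\mathbb E_{p^*}\big[\min\{-\log\hat p(y\mid x),\log M\}\big]\le L^*+\log\rho+\epsilon.\tag{5}$$

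*Here $\rho=(1-\tau^{-1/(M-1)})^{-1}$, and $\rho=1$ if we use the $(M-1)$-bundled decomposition. The implied constants are absolute in (a) and depend only on $\tau,M$ in (b).*

The key step, carried out in Section 4, is to find an average $\bar p$ of fitted models under which the observed outputs are plausible. Writing $u=u_{\bar p(\cdot\mid x)}(y)$, we then give $y$ the mass

$$\text{(a)}\ \ \Big(1+\frac{\log u}{\log4}\Big)_+,\qquad\qquad\text{(b)}\ \ \frac u\rho\,[u>\rho/M].\tag{6}$$

Proposition 2.3 implies that these masses sum to at most one. The remainder is placed arbitrarily.

The constant $1/\log4\approx0.72$ cannot be improved by any method. Suppose that $y$ is uniform on two values for a fraction $t$ of the inputs, is deterministic otherwise, and the model is well-specified. Then $L^*=t\log2$, and every predictor has error at least $t/2=L^*/\log4$.

Part (b) remains informative when $L^*\ge1$, where the bound of [1] is vacuous for every $\beta$. By Jensen's inequality, it gives accuracy at least $e^{-L^*-\epsilon}/\rho-1/M$.

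**Consistency.** The consistent optimum $(\theta^*,\infty)$ of [1, Proposition 3.3] satisfies $(\mathcal C_1)$ only if $\tau\ge\mathbb E_{p^*}[1/p^*(y\mid x)]$. This is the average number of possible outputs, which can be exponential in $k$. Our bound involves neither quantity.

**Corollary 3.2.** *Suppose the model is well-specified and $\mathbb E_{p^*}[\log^2p^*(y\mid x)]\le V$. For $M\ge8$, the predictor of Theorem 3.1(b) satisfies*

$$\mathbb E_x\sum_y\Big(\sqrt{p^*(y\mid x)}-\sqrt{\hat p(y\mid x)}\Big)^2\le\log\rho+\epsilon+2M^{-1/4}+\frac{6V}{\log M}.$$

Any target precision is therefore reached with a budget that depends only on that precision and $V$. Alternatively, it is reached at *any fixed* $\tau>1$, using bundles whose size depends only on the precision and $V$.

**Amount of data.** The sample size grows only logarithmically with $k$.

**Proposition 3.3.** *Let $p_\theta(z\mid x)\propto\exp(\theta^\top\phi(x,z))$, where $\|\phi\|_2\le1$ and $\Theta$ is the Euclidean ball of radius $R$ in $\mathbb R^d$. Suppose the fits use the empirical distribution of $n$ independent examples. For Theorem 3.1 and Corollary 3.2 to hold with probability at least $1-\delta$, it suffices to take*

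$$n=O\big(\epsilon^{-4}d\log k\,\log(2+R/\epsilon)+\epsilon^{-2}\log(1/\delta)\big),$$

*with constants depending only on $\tau,M$.*

**Optimality.** A *relaxed learner* chooses a sample size, receives that many examples, and requests finitely many relaxed fits with positive tolerances of its choice. It sees the full conditional distribution of each returned model and has no other access to the family. Its computation is unrestricted.

For $1\le M\le|\overline{\mathcal Y}|$ and $L\ge0$, define

$$h_M=\min_{Q,\ |S|=M}\frac1M\sum_{y\in S}-\log u_Q(y),\qquad\alpha(L)=\min_\nu\Big\{\sum_M\frac{\nu_M}M:\sum_M\nu_Mh_M\le L\Big\},\tag{7}$$

where $\nu$ ranges over probability vectors. The minima exist by compactness, and $0\le h_M\le\log M$.

**Theorem 3.4.** *Fix $\overline{\mathcal Y}$, $\tau>1$ and $L\ge0$. Over problems with $L^*\le L$, the supremum of the expected accuracies that relaxed learners can guarantee is exactly $\alpha(L)$. Exact fits do not increase it.*

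The hard problems contain a decoy model that reveals nothing about the labels, yet does at least as well as the good model under every tractable relaxation.

This characterization yields a sharp threshold. Define

$$\Phi(s,q)=\big(q+(1-q)e^{-s}\big)e^{-(b-s)q},\qquad\gamma=\min_{s\in[0,b]}\max_{q\in[0,1]}\Phi(s,q),\qquad\Lambda(\tau)=\log\frac{\tau-1}{\tau\gamma-1}.$$

**Theorem 3.5.** *If $L<\Lambda(\tau)$, then $\alpha(L)$ is at least a positive constant depending only on $L$ and $\tau$. If $L\ge\Lambda(\tau)$, then $\alpha(L)\le1/k$ for $\overline{\mathcal Y}=\{0,1\}^k$. Moreover, $\Lambda(\tau)\le\log(1+\sqrt\tau)$, and $\Lambda(\tau)=\log\log\tau+1+o(1)$ as $\tau\to\infty$.*

In particular, without bundles, no relaxed learner can guarantee (4) for all $k$ and $\epsilon$ when $\tau<9$.

**Summary.**

- **Loss:** A budget of $50$ gives the best possible linear bound on the error.
- **Resources:** The numbers of fits and examples grow as $\log k$, and the budget does not grow with $k$.
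- **Limits:** Without bundles, relaxed fits guarantee accuracy independent of $k$ exactly when $L^*<\Lambda(\tau)$.

## 4 Learning within the Inference Budget

Both rules in (6) call for a mixture $\bar p$ that makes

$$\mathcal E_B(\bar p)=\mathbb E_{p^*}\big[\min\{-\log u_{\bar p(\cdot\mid x)}(y),B\}\big]$$

small, with $B=\log4$ or $B=\log M$. Plausibility is a worst case over $\beta$, so each example will *maximize* its relaxed loss over $\beta$. The example weights then convert relaxed loss into log-plausibility.

Let $G(s)=-\log g(s/b)$ from $s=0$ up to the point where this value equals $B$, and continue $G$ along its tangent from there. On the first piece, $G'=(1-e^s/\tau)^{-1}$ and $G''=G'(G'-1)$. The final slope is $W=1+e^B/(\tau-1)$. Hence $G$ is convex, $G(0)=0$, $1\le G'\le W$, and $G'$ is $W^2$-Lipschitz.

---

**Algorithm 1** Fitting a mixture under which the data are plausible.

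All quantities except $\theta_t$ are maintained separately for each $(x,y)$. Set $\eta=\sqrt{8\log k/T}$ and $\bar s_0=0$. For $t=1,\dots,T$:

1. Set $\beta_{t,j}\propto\exp(\eta\sum_{i<t}v_{i,j})$, normalized so that $\sum_j\beta_{t,j}=b$. Set $w_t=G'(\bar s_{t-1})$.
2. Let $\theta_t$ be a relaxed fit for $(w_t,\beta_t)$ with tolerance $\xi$.
3. Compute $s_t\in[0,b]$ within $\xi$ of $\ell(\theta_t,\beta_t)$. Compute $v_t\in[0,1]^k$ within $\xi$ of $\nabla_\beta\ell(\theta_t,\beta_t)$ in each coordinate.
4. Set $\bar s_t=\frac1t\sum_{i\le t}s_i$.

Output $\bar p=\frac1T\sum_tp_{\theta_t}$.

---

The $j$th coordinate of $\nabla_\beta\ell$ is the probability that an accepted sample violates constraint $j$.

**Proposition 4.1.** *For any data distribution, including an empirical one,*

$$\mathcal E_B(\bar p)\le\inf_\theta\mathbb E\big[\min\{-\log p_\theta(y\mid x),Wb\}\big]+Wb\sqrt{\frac{\log k}{2T}}+\frac{W^2b^2(1+\log T)}{2T}+(1+2W+2Wb)\xi.$$

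The first term is at most $L^*$, and it can replace $L^*$ in Theorem 3.1. Rare outliers with infinite log-loss therefore do little harm. In case (a), $W<1.09$ and $Wb<4.24$.

**Implementation details.** Both $a_\beta$ and $a_\beta\,\partial\ell/\partial\beta_j$ are means of $[0,1]$-valued variables, and $a_\beta\ge1/\tau$. By Hoeffding's inequality, $O(\tau^2\xi^{-2}\log(knT/\delta))$ model samples per example and round carry out step 3 on $n$ examples, with overall failure probability at most $\delta$.

Prediction does not require enumerating $\overline{\mathcal Y}$.

**Proposition 4.2.** *Replacing $\bar p(\cdot\mid x)$ by the empirical distribution of $N$ samples increases $\mathcal E_B$ by at most*

$$\frac{2be^B}{1-\tau^{-1}}\sqrt{\frac{2\log(k+1)}N}$$

*in expectation. The nonzero masses in (6) can be found with at most $M\sum_j|\mathcal Y_j|$ convex minimizations over a simplex, where $M=21$ in case (a).*

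With $r$-bundles, the number of projections in this section becomes at most $k^r$.

## 5 Examples

We give two analytic examples that separate our guarantees from those of a single fitted model.

**Joint optimization.** Take a single input and $z=y$. Let $\omega=k^{-1/2}$ and $N=\lceil17\tau^2/\omega\rceil$, and give every coordinate the alphabet $\{0,1,\dots,N,\star\}$.

The true distribution $p^*$ puts mass $1-\omega$ on the constant string $\mathbf0$, and mass $\omega/N$ on each of the constant strings $\mathbf1,\dots,\mathbf N$. Let $p'$ replace one uniformly random coordinate of $\mathbf0$ by $\star$. The family is $p_\theta=(1-\theta)p^*+\theta p'$ for $\theta\in[0,1]$. It is well-specified, and $L^*\le\omega\log(eN/\omega)$.

**Proposition 5.1.** *Suppose $\sqrt k\ge2+2\log(2\tau\sqrt k)$. Every minimizer of $L(\theta,\beta)$ over $\theta$ and $\beta\ne0$, subject to $(\mathcal C_0)$ or $(\mathcal C_1)$ and any further constraints on $\beta$ alone, has $\theta=1$. Its error is therefore $1$.*

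Thus the constrained joint objective of [1] can fail completely at any budget $e^{o(\sqrt k)}$, although $L^*\to0$. On the same problems, Theorem 3.1 gives vanishing error with budget $50$.

**The need for decoding.** Let $y=\mathbf0\in\{0,1\}^k$ always, and consider two models. The first flips one uniformly random coordinate of $\mathbf0$. The second outputs $\mathbf0$ with probability $g(1/k)$ and $\mathbf1$ otherwise. For fixed $\tau$, we have $L^*=O(1/k)$.

By Lemma B.2, the first model is an exact answer to every relaxed fit, and its error is $1$. No choice of weights and penalties can therefore guarantee (4) for the fitted models themselves, or for their plain average.

## 6 Related Work and Discussion

The framework, relaxed loss and tractability constraints are due to Steinhardt and Liang [1]. Their Lemma 3.2 shows that their loss bound is essentially tight for one fixed relaxation, and their supplement asks for assumptions that permit a better bound. Theorem 3.1 obtains one by changing the learner, with no new assumption on the model or data. We know of no earlier bound independent of $k$ for general decompositions under $(\mathcal C_0)$.

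There are other routes to tractable consistency. Raghunathan et al. [2] use linear moment equations when the supervision has suitable structure. Noisy approximate Bayesian computation [3] perturbs the observations to match the relaxation, and is consistent at a fixed noise level for well-specified, identifiable models. Neither gives a bound like (4) for arbitrary misspecified families.

One can also reward exact matches directly, as in the finite-sample likelihood objectives of Tajwar et al. [4]. In our notation, putting the whole penalty on exact match gives $\ell=b-\log(1+(\tau-1)p_\theta(y\mid x))$. This avoids the factor $k$, but it is almost flat when exact matches are rare. Our fits use only the given constraints or, where stated, bundles of size independent of $k$.

In multi-label learning, Wu and Zhu [5] obtain a factor $k$ when passing from Hamming loss to exact match, and also analyze a maximum-over-coordinates surrogate. Ramaswamy et al. [6] use such a surrogate to detect labels of probability above one half. Plausibility tends to the smallest coordinate marginal as $\tau\to1$, so those surrogates correspond to its linear limit. Theorem 3.5 shows that this limit cannot give (4).

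Algorithm 1 combines exponential weights [7, 8] with a Frank–Wolfe step [9]. Reweighting example–coordinate pairs goes back to AdaBoost.MH [10]. Thresholds given by game values and indexed by label sets appear in multiclass boosting [11, 12], and (7) is in that spirit.

The constant $1/\log4$ is that of the Hellman–Raviv bound on Bayes error [13], and replacing $h_M$ by $\log M$ in (7) gives the entropy–error curve of [14]. Proposition 2.3 uses Landau's tournament inequalities [15] and Bondy's separating-coordinate argument [16]. The prefix search in Proposition 4.2 follows work on population recovery [17].

Several limitations remain. We assume access to relaxed fits, which may be nonconvex problems. Our predictor is a decoded ensemble over outputs, so it does not identify one parameter vector or latent program. The rate in Corollary 3.2 is slow, and the lower bounds cover only learners that reach the family through relaxed fits. We also leave open the least budget that gives (4), which lies between $9$ and $50$.

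## A Proofs for Section 2

*Proof of Proposition 2.3.* For each unordered pair $\{y,y'\}\subseteq S$, choose a coordinate $j(y,y')$ on which the two strings differ. Let $\mu^y$ be the average of the point masses at $j(y,y')$ over $y'\ne y$. Fix a string $o$ and put

$$D_y=\#\{y'\ne y:\ o_{j(y,y')}\ne y_{j(y,y')}\}.$$

Then $\sum_j\mu^y_j[o_j\ne y_j]=D_y/(M-1)$.

Each pair contributes to the count of at least one of its members, so any $m$ of the counts sum to at least $\binom m2$. Sort them as $D_1\le\dots\le D_M$. All partial sums of the sequence $D_i-(i-1)$ are then nonnegative.

Let $F(t)=g(t/(M-1))$. Since $F$ is convex and decreasing,

$$\sum_i\big(F(i-1)-F(D_i)\big)\ge\sum_i|F'(D_i)|\,\big(D_i-(i-1)\big)\ge0.$$

The last step is summation by parts, using that $|F'(D_i)|$ is nonincreasing in $i$. Thus $\sum_yF(D_y)\le\sigma_M$. Averaging over $o\sim Q$ and using $\mu^y$ in (2) proves the first inequality in (3). The second follows from $g(t)\le\tau^{-t}$.

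For bundles, start from $J=\emptyset$. While two members of $S$ agree on $J$, add a coordinate on which they differ. Each addition increases the number of distinct restrictions, so the process ends with $|J|\le M-1$. Putting all of $\mu$ on this bundle gives $u_Q(y)\le Q(o_J=y_J)$. These events are disjoint for $y\in S$. $\square$

## B Proofs for Section 3

We use Proposition 4.1, whose proof in Appendix C is independent of this appendix.

### B.1 Effect on loss

**Lemma B.1.** *Suppose $\lambda>0$ and $c-\lambda h_M\le1/M$ for all $M$. Then $\sum_y(c+\lambda\log u_Q(y))_+\le1$ for every $Q$.*

*Proof.* If exactly $M\ge1$ terms are positive, their sum is at most $M(c-\lambda h_M)\le1$. $\square$

*Proof of Theorem 3.1.* By Proposition 4.1, the stated number of fits and tolerance give $\mathcal E_B(\bar p)\le L^*+\epsilon$. Bundling multiplies $\log k$ by at most $M-1$.

(a) Run the algorithm with $\tau=50$, which respects any larger budget, and $B=\log4$. We claim that

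$$\sigma_M\le M\,4^{1/M-1}\qquad(M\ge2).\tag{8}$$

For $M=2$, both sides equal $1$. For $M\ge3$, summing the geometric series and using $\coth t\le1/t+t/3$ gives

$$\sigma_M=\frac12+\frac12\coth\frac b{2(M-1)}-\frac{M-1}{\tau-1}\le\frac12+\Big(\frac1b-\frac1{49}\Big)(M-1)+\frac b{12(M-1)}.$$

Here $1/b-1/49<0.236$, $b/12<0.33$ and $1/(M-1)\le1.5/M$. Therefore

$$\sigma_M\le0.236M+0.264+0.5/M.\tag{9}$$

On the other hand, $e^t\ge1+t+t^2/2$ for $t\ge0$ gives $M4^{1/M-1}\ge0.25M+0.346+0.24/M$. This exceeds the right side of (9) by $0.014M+0.082-0.26/M$, which is positive for $M\ge3$. This proves (8).

By Jensen's inequality and Proposition 2.3, $h_M\ge\log(M/\sigma_M)\ge(1-1/M)\log4$ for $M\ge2$. Also $h_1=0$. Lemma B.1 with $c=1$ and $\lambda=1/\log4$ now shows that the masses in (6a) sum to at most one. They satisfy

$$1-\hat p(y\mid x)\le\frac{\min\{-\log u,\log4\}}{\log4}.$$

Taking expectations proves (4).

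(b) Take $B=\log M$. By Proposition 2.3, any set of at most $M$ strings has total plausibility at most $\rho$. Hence fewer than $M$ strings have $u>\rho/M$, and the masses in (6b) sum to at most one. Every string satisfies $\max\{\hat p,1/M\}\ge u/\rho$, so

$$\min\{-\log\hat p,\log M\}\le\min\{-\log u,\log M\}+\log\rho.$$

Taking expectations proves (5). $\square$

### B.2 Consistency

*Proof of Corollary 3.2.* Write $r=\max\{\hat p,1/M\}$ and $Z=-\log p^*$, evaluated at $(x,y)$. Well-specification gives $L^*=\mathbb E Z$, so (5) says that $\mathbb E\log(p^*/r)\le\log\rho+\epsilon$.

If $p^*\ge M^{-1/2}$, then

$$\log(p^*/r)\ge2-2\sqrt{r/p^*}\ge2-2\sqrt{\hat p/p^*}-2M^{-1/4}.$$

Otherwise $Z>\frac12\log M\ge1$. In that case $\log(p^*/r)\ge-Z$ and $2+Z\le3Z\le6Z^2/\log M$. In both cases,

$$2-2\sqrt{\hat p/p^*}\le\log(p^*/r)+2M^{-1/4}+6Z^2/\log M.$$

The expectation of the left side is the distance in the corollary. $\square$

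### B.3 Amount of data

*Proof of Proposition 3.3.* Take an $\epsilon/2$-net of $\Theta$ of size $K\le(1+4R/\epsilon)^d$. Rounding $\theta$ to the net changes every $\log p_\theta(z\mid x)$ by at most $\epsilon$. By (2), plausibility is a minimum of expectations of nonnegative functions. Rounding all $T$ components of $\bar p$ therefore changes it by a factor in $[e^{-\epsilon},e^\epsilon]$. Both the population and empirical versions of $\mathcal E_B$ change by at most $\epsilon$.

Apply Hoeffding's inequality to each of the $K^T$ rounded mixtures. With probability at least $1-\delta/2$, every population value exceeds its empirical value by at most

$$B\sqrt{\frac{T\log K+\log(2/\delta)}{2n}}.$$

Fix $\theta$ with log-loss at most $L^*+\epsilon$. With probability at least $1-\delta/2$, its empirical log-loss clipped at $Wb$ is at most $L^*+\epsilon+Wb\sqrt{\log(2/\delta)/(2n)}$.

Combining these bounds with Proposition 4.1 on the empirical distribution gives $\mathcal E_B(\bar p)\le L^*+O(\epsilon)$ for the stated $n$. This is the only property of $\bar p$ used in Appendices B.1 and B.2. Rescaling $\epsilon$ finishes the proof. $\square$

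### B.4 Optimality

**Lemma B.2.** *Let $P$ output $y$ with probability $t\le u_Q(y)$, and otherwise output a string that differs from $y$ in every coordinate. Then $a_\beta(Q,y)\ge a_\beta(P,y)$ for every $\beta$ satisfying $(\mathcal C_0)$.*

*Proof.* Write $\beta=s\mu$, where $0\le s\le b$ and $\mu$ is a probability vector. For $r\in[0,1]$, we have $e^{-br}=g(r)+(1-g(r))e^{-b}$. Concavity of $v\mapsto v^{s/b}$ gives $e^{-sr}\ge g(r)+(1-g(r))e^{-s}$. Set $r=\sum_j\mu_j[o_j\ne y_j]$ and average over $o\sim Q$ to obtain

$$a_\beta(Q,y)\ge e^{-s}+(1-e^{-s})t=a_\beta(P,y).\qquad\square$$

*Proof of Theorem 3.4.* We first attain $\alpha(L)$. By linear programming duality, there are $c$ and $\lambda\ge0$ with $\alpha(L)=c-\lambda L$ and $c-\lambda h_M\le1/M$ for all $M$. Taking $M=1$ shows that $c\le1$.

If $\lambda=0$, then $c\le1/|\overline{\mathcal Y}|$ and uniform guessing suffices. Otherwise, run Algorithm 1 with $B=1/\lambda$ and predict with the masses in Lemma B.1. Since $c\le1$,

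$$(c+\lambda\log u)_+\ge c-\lambda\min\{-\log u,B\}.$$

By Proposition 4.1, the accuracy can be made at least $c-\lambda(L+\epsilon)$ for any $\epsilon>0$.

For the converse, fix a learner with sample size $n$. Let $\nu$ and $(Q_M,S_M)$ attain the minima in (7), and let $N$ be a multiple of $|\overline{\mathcal Y}|!$. Inputs are pairs $x=(M,i)$, with $M\sim\nu$ and $i$ uniform on $\{1,\dots,N\}$. Independently in each block $M$, draw a labeling $y(x)$ uniformly among those that use each member of $S_M$ exactly $N/M$ times.

Take $\mathcal Z=\mathcal Y=\overline{\mathcal Y}$, let $f$ be the identity, and use two models:

- $p_0(\cdot\mid x)=Q_M$.
- $p_1(\cdot\mid x)$ outputs $y(x)$ with probability $u_{Q_M}(y(x))$, and otherwise a string differing from $y(x)$ in every coordinate.

The log-loss of $p_1$ is $\sum_M\nu_Mh_M\le L$. By Lemma B.2, $p_0$ is an exact answer to every relaxed fit, so we always return it. The learner's predictor then depends on the labeling only through its examples.

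Condition on those examples, and suppose block $M$ has $N'\ge1$ unseen inputs. Their labels are exchangeable, and each string occurs among them at most $N/M$ times. Each therefore equals any given string with probability at most $N/(MN')$. Together they contribute at most $\nu_M/M$ to the expected accuracy.

The seen inputs have total mass at most $n/N$. Hence some labeling gives expected accuracy at most $\alpha(L)+n/N$. Let $N\to\infty$. $\square$

The threshold requires a bound on how many strings can be plausible at once.

**Lemma B.3.** *Let $\delta\in(0,1)$, and let $m>1+2(1+b)/\delta^2$ be an integer. For every $Q$, fewer than $2^m$ strings satisfy $\min_{\beta\ge0:\,\sum_j\beta_j=b}a_\beta(Q,y)>\gamma+\delta$.*

*Proof.* Suppose there are $2^m$ such strings. For $i=1,\dots,m$, choose a coordinate $j_i$ on which the remaining strings do not all agree. Choose a remaining string $y^i$ whose symbol there is least frequent, and discard all strings with that symbol. At least half the strings survive each step, so the process can be completed. By construction, $y^l_{j_i}\ne y^i_{j_i}$ whenever $l>i$.

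Let $o\sim Q$ and $E_i=[o_{j_i}=y^i_{j_i}]$. Put $\zeta=\delta/(1+b)$, and define

$$X_1=E_1,\qquad X_l=(1-\zeta)X_{l-1}+\zeta E_l.$$

Let $s$ attain the minimum defining $\gamma$. For $l\ge2$, write $X=X_{l-1}=\sum_{i<l}c_iE_i$, a convex combination. Apply the hypothesis to $y^l$ with $\beta=se_{j_l}+(b-s)\sum_{i<l}c_ie_{j_i}$, where $e_j$ is the $j$th unit vector. For $i<l$, the event $E_i=1$ forces a mismatch with $y^l$ at $j_i$. Therefore

$$\gamma+\delta<\mathbb E\big[(E_l+(1-E_l)e^{-s})e^{-(b-s)X}\big]=\mathbb E\,\Phi(s,X)+(1-e^{-s})\,\mathbb E\big[(E_l-X)e^{-(b-s)X}\big].$$

Since $\Phi(s,X)\le\gamma$, the last expectation exceeds $\delta$.

Let $\Psi(r)=\int_0^re^{-(b-s)t}\,dt$. On $[0,1]$, we have $0\le\Psi\le1$ and $\Psi''\ge-b$. Taylor's theorem gives

$$\mathbb E\Psi(X_l)-\mathbb E\Psi(X_{l-1})\ge\zeta\delta-\frac{b\zeta^2}2\ge\frac{\delta^2}{2(1+b)}.$$

Summing over $l=2,\dots,m$ contradicts $0\le\Psi\le1$. $\square$

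*Proof of Theorem 3.5.* The inequality of arithmetic and geometric means gives $\Phi(s,1/2)\ge\tau^{-1/2}$ for every $s$. Hence $\gamma\ge\tau^{-1/2}$, so $\Lambda$ is well defined and at most $\log(1+\sqrt\tau)$.

Suppose $L<\Lambda$. Choose $\delta\in(0,1)$ such that

$$\Lambda'=\log\frac{\tau-1}{\tau(\gamma+\delta)-1}>L,$$

and let $K=2^m$ be given by Lemma B.3. Fewer than $K$ strings have $-\log u_Q(y)<\Lambda'$, so $h_M\ge(1-K/M)\Lambda'$ for all $M$. Averaging under any feasible $\nu$ in (7) gives $\alpha(L)\ge(1-L/\Lambda')/K>0$.

Now suppose $L\ge\Lambda$. The function $\log\Phi$ is continuous, convex in $s$ and concave in $q$ on a compact rectangle. By the minimax theorem, some $q$ satisfies $\Phi(s,q)\ge\gamma$ for all $s$. Let $Q$ have independent Bernoulli$(q)$ coordinates. If $\sum_j\beta_j=b$, then

$$a_\beta(Q,e_i)=\big(q+(1-q)e^{-\beta_i}\big)\prod_{j\ne i}\big(1-q+qe^{-\beta_j}\big)\ge\Phi(\beta_i,q)\ge\gamma,$$

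where we used $1-q+qe^{-t}\ge e^{-qt}$. All $k$ unit vectors thus have plausibility at least $e^{-\Lambda}$. Hence $h_k\le\Lambda\le L$ and $\alpha(L)\le1/k$.

Finally, for large $b$, the choices $q=1/b$ and $s=2\log b$ respectively give

$$\frac1{eb}\le\gamma\le\frac1{b^2}+\frac1{e(b-2\log b)}.$$

Thus $\Lambda=\log(eb)+o(1)$. $\square$

## C Proofs for Section 4

*Proof of Proposition 4.1.* Fix $\theta$ and set

$$s^*=-\log\big(\tau^{-1}+(1-\tau^{-1})p_\theta(y\mid x)\big)\in[0,b].$$

Every $\beta$ satisfying $(\mathcal C_0)$ has $\ell(\theta,\beta)\le s^*$. A convex function lies above its tangents, so $G(s^*)\le-\log g(s^*/b)=-\log p_\theta(y\mid x)$. Also $G(s^*)\le Wb$.

We first analyze the weights. Steps 2 and 3 give $\mathbb E[w_ts_t]\le\mathbb E[w_ts^*]+(1+W)\xi$. Smoothness and convexity of $G$ give

$$G(\bar s_t)\le G(\bar s_{t-1})+\frac{w_t(s_t-\bar s_{t-1})}t+\frac{W^2b^2}{2t^2},\qquad w_t(s^*-\bar s_{t-1})\le G(s^*)-G(\bar s_{t-1}).$$

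With $D_t=\mathbb E[G(\bar s_t)-G(s^*)]$, these imply $tD_t\le(t-1)D_{t-1}+(1+W)\xi+W^2b^2/(2t)$. Summing over $t$,

$$D_T\le(1+W)\xi+\frac{W^2b^2(1+\log T)}{2T}.\tag{10}$$

We next analyze the penalties, for a fixed $(x,y)$. The exponential-weights bound [8, Theorem 2.2] states that, for any $v_1,\dots,v_T\in[0,1]^k$, our choice of $\eta$ and $\beta_t$ ensures

$$\sum_tv_t^\top(\beta-\beta_t)\le b\sqrt{T\log k/2}\qquad\text{for all }\beta\ge0\text{ with }\textstyle\sum_j\beta_j=b.$$

The loss $\ell$ is concave in $\beta$, since it is a negative log-sum-exp. Hence

$$\ell(\theta_t,\beta)\le s_t+v_t^\top(\beta-\beta_t)+(1+2b)\xi.$$

Average over $t$. Since $a_\beta$ is linear in $Q$ and $-\log$ is convex,

$$\bar\ell\stackrel{\rm def}{=}\max_{\beta\ge0:\,\sum_j\beta_j=b}-\log a_\beta(\bar p(\cdot\mid x),y)\le\bar s_T+b\sqrt{\frac{\log k}{2T}}+(1+2b)\xi.\tag{11}$$

By (2), the plausibility of $y$ is $u=g(\bar\ell/b)$, so $\min\{-\log u,B\}\le G(\bar\ell)$. Apply the increasing, $W$-Lipschitz function $G$ to (11), take expectations, and use (10). Taking the infimum over $\theta$ finishes the proof. $\square$

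*Proof of Proposition 4.2.* Fix $(x,y)$, let $Q=\bar p(\cdot\mid x)$, and let $\hat Q$ be the empirical distribution. The set of $\beta\ge0$ satisfying $(\mathcal C_0)$ has $k+1$ extreme points, and each gives total penalties in $[0,b]$. By Massart's lemma, the penalty functions have Rademacher complexity at most $b\sqrt{2\log(k+1)/N}$.

Composition with $t\mapsto e^{-t}$, which is $1$-Lipschitz on $[0,b]$, does not increase this complexity. Symmetrization bounds the expected uniform deviation by twice the complexity [18, Chapter 26]. Thus

$$\mathbb E\sup_\beta\big(a_\beta(Q,y)-a_\beta(\hat Q,y)\big)\le2b\sqrt{2\log(k+1)/N}.$$

The supremum is nonnegative because $\beta=0$ is allowed. By (2), it is therefore at least $(1-\tau^{-1})(u_Q(y)-u_{\hat Q}(y))_+$. The first claim follows because $u\mapsto\min\{-\log u,B\}$ is nonincreasing and $e^B$-Lipschitz. The rules (6) remain valid, since their masses sum to at most one for every distribution, including $\hat Q$.

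For the second claim, define the plausibility of a prefix by restricting $\mu$ to the projections that the prefix determines. This is a convex minimization, and its value is at least the plausibility of any extension. Extend prefixes one coordinate at a time, keeping only those above the threshold in (6). No string with nonzero mass is lost.

Proposition 2.3 also applies to prefixes of a given length. In case (b), fewer than $M$ exceed $\rho/M$. In case (a), (9) gives $\sigma_{21}<21/4$, so fewer than $21$ exceed $1/4$. Step $j$ therefore evaluates at most $M|\mathcal Y_j|$ prefixes. $\square$

## D Proofs for Section 5

*Proof of Proposition 5.1.* Since $(\mathcal C_0)$ implies $(\mathcal C_1)$, consider any $(\theta,\beta)$ satisfying $(\mathcal C_1)$ with $\theta<1$ and $s=\sum_j\beta_j>0$. We show that replacing $\theta$ by $1$ strictly lowers both the loss and the sampling cost.

Put $r=1-e^{-s}$. Write $a^*$, $a'$ and $a_\theta$ for the acceptance rates under $p^*$, $p'$ and $p_\theta$. For $1\le i\le N$,

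$$a^*(\mathbf0)=1-\omega r,\qquad a'(\mathbf0)\ge1-s/k,\qquad a^*(\mathbf i)=e^{-s}+\omega r/N,\qquad a'(\mathbf i)=e^{-s}.$$

Feasibility requires $\omega/\tau\le a_\theta(\mathbf i)\le a^*(\mathbf i)$. Since $N\ge2\tau$, this gives $e^{-s}\ge\omega/(2\tau)$. Using $r\ge s/(1+s)$ and the hypothesis on $k$,

$$s\le\big(1+\log(2\tau\sqrt k)\big)r\le\sqrt k\,r/2.$$

It follows that $a'(\mathbf0)-a^*(\mathbf0)\ge\omega r/2$.

Let $F(a)$ be either $-\log a$ or $1/a$. Both are decreasing and satisfy $1\le|F'(a)|\le a^{-2}$ on $(0,1]$. Since $\omega\le1/2$ and $N\ge17\tau^2/\omega$,

$$\mathbb E_{p^*}[F(a_\theta)-F(a')]\ge(1-\theta)\Big[(1-\omega)\frac{\omega r}2-\omega\Big(\frac{2\tau}\omega\Big)^2\frac{\omega r}N\Big]\ge(1-\theta)\,\omega r\Big(\frac14-\frac4{17}\Big)>0.$$

The penalties, and hence $A(\beta)$, are unchanged. Thus $(1,\beta)$ is feasible and has strictly smaller objective. Finally, $p'$ and $p^*$ have disjoint supports, so $p'$ has error $1$. $\square$
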